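\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newcommand{\ghi}{G_{hi}}
\newcommand{\glo}{G_{lo}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mypar}[1]{\medskip\noindent\textbf{#1.}}

\title{Sharp Bounds on Graph Sketches of\\ Euclidean Wireless Networks with Power Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A basic question in the modeling of wireless networks is: \emph{How much capacity is lost when cumulative interference is replaced by a conflict graph?} Halld\'orsson and Tonoyan studied it in the physical model with power control, in doubling metrics whose dimension $m$ is below the path loss exponent $\alpha$. Their graphs lose a factor $O(\log^*\Delta)$ for a fixed common reception threshold and $O(\log\log\Delta)$ for general thresholds, where $\Delta$ measures the diversity of the links. In terms of the number $n$ of links, they can lose a factor $n$.

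In the same setting, with thresholds bounded below by a constant greater than~1, we construct graphs that lose a factor $\log^*N+O(1)$ for bounded thresholds and $\log_\kappa\log N+O(1)$ for general thresholds, where $N=\min(n,\Delta)$ and $\kappa=2\alpha/m-1$. We also interpolate between these two cases. In $\R^m$, all these bounds are optimal up to the additive constant, even among graphs tailored to the instance. In arbitrary metric spaces, we show that the worst-case loss is $\Omega(\log n)$ and $O(\log^2 n)$.
\end{abstract}

\section{Introduction}

A graph is the simplest description of which activities can share a resource: a set of activities is allowed when no two of them conflict. Many real constraints are cumulative, and describing them takes a hypergraph. One can still try to work with a graph, provided that it is \emph{safe}, meaning that each of its independent sets obeys the true constraints. A safe graph may forbid sets that are in fact allowed. Its \emph{tightness} is the largest number of colors that it needs on such a set. We determine, up to an additive constant, the best tightness that can be guaranteed for wireless interference in Euclidean space.

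\mypar{Wireless scheduling}
In the \emph{physical} model, a communication link succeeds when its signal exceeds the total interference from the other active links by a given factor, the link's \emph{threshold}. Higher data rates need higher thresholds. A set of links is \emph{feasible} if some choice of transmission powers makes all of them succeed. Typical problems ask for a feasible set of maximum weight, or for a partition of the links into few feasible sets.

Halld\'orsson and Tonoyan~\cite{HT} reduced a large family of such problems to graph problems. In doubling metrics, they gave safe graphs of tightness $O(\log^*\Delta)$ for a fixed common threshold and $O(\log\log\Delta)$ for general thresholds.\footnote{Logarithms are to base 2 unless indicated otherwise.} Here $\Delta$ is the largest ratio between the sensitivities (threshold-weighted lengths) of two links. They also argued that these bounds are optimal up to constant factors, that no nontrivial bound holds in terms of the number $n$ of links, and that nothing nontrivial is possible in general metrics.

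These negative results concern graphs in which adjacency is decided by a single scale-invariant rule that sees only the two links. The reductions do not need this restriction. That leaves open what graphs as such can achieve.

\subsection{Our Results}

Let $\alpha$ be the path loss exponent and $m<\alpha$ the dimension of the space, and put $\kappa=2\alpha/m-1>1$. For $N\ge4$ and $\beta\ge1$, define
\begin{equation}\label{E:phi}
\Phi(N,\beta)=\log_\kappa\log B+\log^*N-\log^*B,\qquad\text{where } B=\min\{N,\max\{4,\beta\}\}.
\end{equation}
We show that every instance with $\min(n,\Delta)\le N$ and thresholds at most $\beta$ has an explicit safe graph of tightness $\Phi(N,\beta)+O(1)$. We also show that in $\R^m$ no graph of any kind can guarantee less than $\Phi(N,\beta)-O(1)$. The comparison with~\cite{HT} is as follows.

\begin{center}
\begin{tabular}{lll}
\hline
Thresholds & Tightness in~\cite{HT} & Worst-case optimum in $\R^m$\\
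\hline
common and fixed & $O(\log^*\Delta)$ & $\log^*\min(n,\Delta)\pm O(1)$\\
at most $\beta$ & $O(\log\log\Delta)$ & $\Phi(\min(n,\Delta),\beta)\pm O(1)$\\
unbounded & $O(\log\log\Delta)$ & $\log_\kappa\log\min(n,\Delta)\pm O(1)$\\
\hline
\end{tabular}
\end{center}

As a function of $n$, the tightness thus drops from $n$ to $\log^*n+O(1)$ or to $O(\log\log n)$. The bound for general thresholds improves as a function of $\Delta$ too, since $\Phi=O(\log^*N+\log\log B)$. The doubly logarithmic cost comes from large thresholds, and diversity in length accounts only for an iterated logarithm. Our graphs keep the property that makes those of~\cite{HT} useful for algorithms: they are $O(1)$-simplicial.

Finally, we drop the assumption on the dimension. In every metric space and for every fixed $\alpha>0$ there is a safe graph of tightness $O(\log^2n)$, while some metrics require $\Omega(\log n)$. We do not close this last gap.

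\mypar{Assumptions}
Powers are unrestricted, so that noise plays no role, and they are chosen separately for each active set. In particular, we give up the oblivious powers that accompany the $O(\log\log\Delta)$ bound of~\cite{HT}. The upper bounds above assume that all thresholds are at least a constant $\beta_0>1$. Allowing thresholds down to 1 costs a factor of four in tightness. Hidden constants depend only on $\alpha$, $\beta_0$ and the doubling parameters of the space.

\mypar{Paper Organization}
Sec.~\ref{s:sandwich} gives the model and the formal statements. Sec.~\ref{s:graphs} defines the graphs and bounds their tightness, and Sec.~\ref{s:feas} shows that they are safe. The lower bound is in Sec.~\ref{s:limits}, and general metrics are treated in Sec.~\ref{s:metrics}. Earlier work is discussed in Sec.~\ref{s:context}.

\section{Sandwiching the Physical Model}\label{s:sandwich}

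\mypar{Feasibility}
Let $L$ be a set of $n$ links in a metric space. Link $i$ has a sender $s_i$, a receiver $r_i$, a length $l_i=d(s_i,r_i)>0$ and a threshold $\beta_i\ge1$. Its \emph{sensitivity} is $\sigma_i=\beta_i^{1/\alpha}l_i\ge l_i$. Write $\Delta=\max_{i,j}\sigma_i/\sigma_j$ and $d_{ij}=d(s_i,r_j)$. A set $S$ is \emph{feasible} if there are positive powers $P_i$ such that
\begin{equation}\label{E:sir}
\frac{P_i}{\sigma_i^\alpha}>\sum_{j\in S\setminus\{i\}}\frac{P_j}{d_{ji}^\alpha}\qquad\text{for all } i\in S,
\end{equation}
where a zero distance gives infinite interference. For distinct links, let
\[
q_{ij}=\frac{d_{ij}d_{ji}}{\sigma_i\sigma_j},\qquad e_{ij}=\min\{d_{ij},d_{ji}\}\le\sqrt{q_{ij}\sigma_i\sigma_j}.
\]
By (\ref{E:sir}), the pair $\{i,j\}$ is feasible exactly when $q_{ij}>1$. Let $\glo$ be the graph of infeasible pairs.

\mypar{Metrics}
We call the space \emph{$m$-dimensional} if, for a constant $C_0$ and all $0<r\le R$, a ball of radius $R$ contains at most $C_0(R/r)^m$ points of mutual distance at least $r$. This holds for $\R^m$. Every space of doubling dimension less than $\alpha$, as assumed in~\cite{HT}, is $m$-dimensional for some $0<m<\alpha$.

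\mypar{Sandwiching}
A graph $G$ on $L$ is \emph{safe} if all its independent sets are feasible. Its \emph{tightness} is the maximum of the chromatic number $\chi(G[S])$ over feasible sets $S$. Following~\cite{HT}, a safe graph $\ghi$ forms a \emph{$\rho$-sandwich} with $\glo$ if $\chi(\ghi[S])\le\rho$ for every independent set $S$ of $\glo$. This implies tightness at most $\rho$.

Given an order of the vertices, the \emph{post-neighbors} of a vertex are its neighbors that come later. A graph is \emph{$k$-simplicial} if, in some order, the post-neighbors of each vertex can be covered by $k$ cliques.

\begin{theorem}\label{T:upper}
Fix $\alpha>m>0$ and $\beta_0>1$. Let $L$ be a set of links in an $m$-dimensional space, with thresholds in $[\beta_0,\beta]$ and with $\min(n,\Delta)\le N$, where $N\ge4$. Then there is an explicit graph $\ghi$ that forms a $(\Phi(N,\beta)+O(1))$-sandwich with $\glo$ and is $O(1)$-simplicial in order of non-decreasing sensitivity.
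\end{theorem}

The lower bound holds even for the fractional chromatic number $\chi_f\le\chi$.

\begin{theorem}\label{T:lower}
Fix an integer $m\ge1$ and $\alpha>m$. For all $N\ge4$ and $\beta\ge1$, there is a set of links in $\R^m$ with $n\le N$, $\Delta\le N$ and all thresholds equal to $\beta$, on which every safe graph $G$ has a feasible set $S$ with $\chi_f(G[S])\ge\Phi(N,\beta)-O(1)$.
\end{theorem}

\begin{theorem}\label{T:metric}
Fix $\alpha>0$ and $\beta_0>1$. Every set of $n\ge2$ links with thresholds at least $\beta_0$, in any metric space, has a safe graph of tightness $O(\log^2n)$. For every $n\ge4$ and every common threshold, there is an instance with $\Delta=1$ on which every safe graph has tightness at least $\lfloor\frac12\log n\rfloor$.
\end{theorem}

\mypar{Scheduling problems}
Weighted independent set and coloring have constant-factor approximations in $O(1)$-simplicial graphs, given the order~\cite{YB}. Run these algorithms on $\ghi$. Their output is feasible, and each feasible set of an optimal solution splits into $\Phi+O(1)$ independent sets. In the setting of Thm.~\ref{T:upper}, this approximates maximum weight feasible set and link scheduling within $O(\log^*n)$ for bounded thresholds, and within $O(\log\log n)$ in general. The same applies to each problem that meets the three conditions of~\cite[Sec.~2]{HT} with a constant ratio on $O(1)$-simplicial graphs.

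Conversely, by linear programming duality, the set $S$ of Thm.~\ref{T:lower} carries weights of total at least $\Phi-O(1)$ under which every independent set weighs at most~1. So no safe graph that is chosen before the weights can avoid this loss.

\mypar{Thresholds close to 1}
For $t>1$, every feasible set can be partitioned into $\lceil2t\rceil$ sets that remain feasible when all thresholds are multiplied by $t$ (\cite[Cor.~2]{BH}, in the form given in~\cite[Sec.~5.1]{HT}). If only $\beta_i\ge1$ is known, we apply our constructions to the doubled thresholds. The graphs are safe for the original thresholds, and have tightness $4\Phi+O(1)$ and $O(\log^2n)$, respectively.

\section{Conflict Graphs}\label{s:graphs}

In this section and the next, $L$ is as in Thm.~\ref{T:upper}. Let $b=\beta^{1/\alpha}$ and $c=4/(\alpha-m)$, and let $\gamma\ge2$ be a constant that will be fixed in Sec.~\ref{s:feas}. For $x\ge1$, define
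\[
g(x)=\gamma\log^c(2x)\cdot\min\bigl\{x^{1/\kappa},\,b^{m/(\alpha-m)}\bigr\},\qquad
f(x)=\min\bigl\{g(x),\,\gamma n^{2/\alpha}\bigr\}.
\]
Two links with $\sigma_i\le\sigma_j$ are adjacent in $\ghi$ if and only if
\[
q_{ij}\le f(\sigma_j/\sigma_i).
\]
The form of this rule is that of~\cite{HT}. What is new is the function, with its exponent $1/\kappa$ and its two caps. The caps let the rule depend on $n$ and $\beta$.

The function $f$ is non-decreasing and $f(1)=\gamma$, so $\ghi$ contains $\glo$. Put $h(x)=x^{1/\kappa}\log^c(2x)$, which is $o(x)$. Since $\log(2xy)\le\log(2x)\log(2y)$ for $x,y\ge1$, we have
\begin{equation}\label{E:submult}
f(xy)\le h(x)f(y),\qquad\text{and in particular}\qquad f(x)\le\gamma h(x).
\end{equation}

\begin{proposition}\label{P:tight}
For every constant $\gamma\ge2$, the graph $\ghi$ is $O(1)$-simplicial in order of non-decreasing sensitivity, and $\chi(\ghi[S])\le\Phi(N,\beta)+O(1)$ for each independent set $S$ of $\glo$.
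\end{proposition}

We first describe the post-neighbors of a link, and then count them.

\subsection{Structure of Neighborhoods}

Let $\eta=1-\beta_0^{-1/\alpha}\in(0,1)$, so that $l_i\le(1-\eta)\sigma_i$ for each link. Fix $\theta\in(0,1/2]$ so small that
\[
6\theta^2+(1-\eta+2\theta)^2\le1-\theta.
\]
The first two lemmas hold in any metric space. They adapt Lemmas~3 and~2 of~\cite{HT}.

\begin{lemma}\label{L:sep}
If $d(s_j,s_k)\le\eta\min\{\sigma_j,\sigma_k\}$, then $q_{jk}\le1$.
\end{lemma}
\begin{proof}
We have $d_{jk}\le d(s_j,s_k)+l_k\le\sigma_k$, and likewise $d_{kj}\le\sigma_j$.
\end{proof}

\begin{lemma}\label{L:three}
Let $i,j,k$ be distinct links with $\sigma_i\le\sigma_j\le\sigma_k$. For $u\in\{j,k\}$, let $\lambda_u=\sigma_u/\sigma_i$, and suppose that $q_{iu}\le F_u\le\theta^2\lambda_u$ for some $F_u\ge1$. Then
$q_{jk}\le1-\theta+2F_k/\lambda_j$.
\end{lemma}
\begin{proof}
For $u\in\{j,k\}$, let $a_u$ be the smaller and $A_u$ the larger of $d(s_i,s_u)$ and $d(s_i,r_u)$. Since $d(s_i,r_u)=d_{iu}$ and $d(s_i,s_u)\le d_{ui}+\sigma_i$, we get
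\begin{align*}
a_u&\le e_{iu}+\sigma_i\le2\sqrt{F_u\sigma_i\sigma_u}\le2\theta\sigma_u,\\
A_u&\le a_u+l_u\le(1-\eta+2\theta)\sigma_u\le\sigma_u,\\
a_uA_u&\le(d_{ui}+\sigma_i)d_{iu}\le F_u\sigma_i\sigma_u+\sigma_iA_u\le2F_u\sigma_i\sigma_u.
\end{align*}
Apply the triangle inequality through $s_i$, expand, and use the rearrangement inequality:
\begin{align*}
d_{jk}d_{kj}&\le\bigl(d(s_i,s_j)+d(s_i,r_k)\bigr)\bigl(d(s_i,s_k)+d(s_i,r_j)\bigr)\\
&\le a_jA_j+a_kA_k+a_ja_k+A_jA_k.
\end{align*}
After division by $\sigma_j\sigma_k$, the four terms are at most $2\theta^2$, $2F_k/\lambda_j$, $4\theta^2$ and $(1-\eta+2\theta)^2$. The choice of $\theta$ completes the proof.
\end{proof}

Order the links by non-decreasing sensitivity and fix a link $i$. Let $\Lambda\ge4$ be any constant such that $\gamma h(x)\le\theta^2x$ for all $x\ge\Lambda$. Call a post-neighbor $j$ of $i$ in $\ghi$ \emph{small} if $\lambda_j=\sigma_j/\sigma_i<\Lambda$, and \emph{large} otherwise.

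\begin{lemma}\label{L:nbrs}
The small post-neighbors can be covered by $O(1)$ cliques of $\glo$. The large ones form a clique of $\ghi$. If $j,k$ are large, $\lambda_j\le\lambda_k$ and $q_{jk}>1$, then
\begin{equation}\label{E:chain}
\lambda_j\le(2/\theta)f(\lambda_k).
\end{equation}
\end{lemma}
\begin{proof}
A small post-neighbor $j$ has $d(s_i,s_j)\le e_{ij}+\sigma_j\le(\sqrt{\gamma h(\Lambda)\Lambda}+\Lambda)\sigma_i$. Among the senders of these links, take a maximal subset with mutual distances at least $\eta\sigma_i/2$. It has $O(1)$ points, and each sender is within $\eta\sigma_i/2$ of one of them. By Lemma~\ref{L:sep}, the links assigned to the same point form a clique of $\glo$.

Now let $j,k$ be large, with $\lambda_j\le\lambda_k$. By (\ref{E:submult}), Lemma~\ref{L:three} applies with $F_u=f(\lambda_u)$, and gives $q_{jk}\le1-\theta+2f(\lambda_k)/\lambda_j$. If $q_{jk}>1$, this implies (\ref{E:chain}). Moreover, $f(\lambda_k)\le h(\lambda_j)f(\sigma_k/\sigma_j)$ and $h(\lambda_j)\le\lambda_j/8$. Hence $q_{jk}\le1+f(\sigma_k/\sigma_j)/4\le f(\sigma_k/\sigma_j)$, and $j,k$ are adjacent in $\ghi$.
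\end{proof}

\subsection{Tightness}

\begin{proof}[Proof of Prop.~\ref{P:tight}]
Lemma~\ref{L:nbrs} shows that $\ghi$ is $O(1)$-simplicial. Let $S$ be independent in $\glo$. By greedy coloring, it suffices to show that each $i\in S$ has at most $\Phi+O(1)$ post-neighbors in $S$. Only $O(1)$ of them are small.

Let $\lambda_1\le\dots\le\lambda_p$ be the ratios of the large ones, and put $z_a=\log\lambda_a\ge\log\Lambda$. There is a constant $C\ge1$, independent of $\Lambda$, such that for all $a<p$,
\begin{align}
z_a&\le C\log N,\label{E:r1}\\
z_a&\le z_{a+1}/\kappa+C\log z_{a+1},\label{E:r2}\\
z_a&\le C\log B+C\log z_{a+1}.\label{E:r3}
\end{align}
Indeed, (\ref{E:r1}) follows from $\lambda_a\le\Delta$, and from (\ref{E:chain}) with $f\le\gamma n^{2/\alpha}$. Inequality (\ref{E:r2}) follows from (\ref{E:chain}) with $f\le\gamma h$. If $B=N$, then (\ref{E:r3}) follows from (\ref{E:r1}). Otherwise $\beta\le B$, and it follows from (\ref{E:chain}) with $f(x)\le\gamma b^{m/(\alpha-m)}\log^c(2x)$. We take $\Lambda$ large in terms of $C$ and $\kappa$, and count the indices in two ranges.

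\emph{Indices with $z_a\le2C\log B$.} The function $\varphi(z)=z-\sqrt z$ is increasing for $z\ge1$. For all large $z$,
\[
\kappa\,\varphi(z/\kappa+C\log z)\le z+\kappa C\log z-\sqrt{\kappa z}\le\varphi(z).
\]
So (\ref{E:r2}) gives $\varphi(z_{a+1})\ge\kappa\varphi(z_a)$. As $\varphi(z_1)\ge1$, we get $z_a\ge\kappa^{a-1}$. This range therefore has at most $\log_\kappa\log B+O(1)$ indices.

\emph{Indices $a<p$ with $z_a>2C\log B$.} Here (\ref{E:r3}) gives $z_a\le2C\log z_{a+1}$. With $v_a=z_a/(4C)$, this becomes $v_{a+1}\ge4^{v_a}/(4C)\ge2^{v_a}$. Thus $\log^*v_a$ grows by at least one in each step. By (\ref{E:r1}), these $v_a$ lie between $\frac12\log B$ and $\log N$. Their number is at most $\log^*N-\log^*B+O(1)$.

Adding the two counts, and one for the index $p$, gives $p\le\Phi+O(1)$.
\end{proof}

\section{Feasibility of Independent Sets}\label{s:feas}

The following proposition and Prop.~\ref{P:tight} together prove Thm.~\ref{T:upper}.

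\begin{proposition}\label{P:safe}
If the constant $\gamma$ is large enough, then $\ghi$ is safe.
\end{proposition}

\subsection{Conditions for Feasibility}\label{s:cond}

The three lemmas of this subsection hold in every metric space, for all $\alpha>0$ and thresholds $\beta_i\ge1$. Define the \emph{influence} of link $j$ on link $i$, and a constant $\eps$, by
\[
w(j,i)=q_{ij}^{-\alpha}+(\sigma_j/e_{ij})^\alpha,\qquad\eps=\frac1{4+8\cdot3^\alpha}.
\]
Call a set of links \emph{light} if it has a linear order $\prec$ in which $\sum_{j\prec i}w(j,i)\le\eps$ for each member~$i$. For the order by sensitivity, the next lemma is Kesselheim's condition~\cite[Thm.~1]{K12}, up to constants. We need it for arbitrary orders, so we give his argument in matrix form.

\begin{lemma}\label{L:light}
Every light set is feasible.
\end{lemma}
\begin{proof}
Let $A_{ij}=(\sigma_i/d_{ji})^\alpha$ for $i\ne j$, and $A_{ii}=0$. We need a positive vector $P$ with $AP<P$. Write $A=X+Y$, where $X$ holds the entries $A_{ij}$ with $j\prec i$. Then $(XY)_{ik}=\sum_{j\prec i,k}A_{ij}A_{jk}$. For $i=k$, this is $\sum_{j\prec i}q_{ij}^{-\alpha}\le\eps$.

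Let $i\ne k$ and $j\prec i,k$. Lightness gives $l_j\le\sigma_j\le d_{ji}$, so $d_{ki}\le d_{kj}+l_j+d_{ji}\le3\max\{d_{kj},d_{ji}\}$. Therefore
\[
A_{ij}A_{jk}=\Bigl(\frac{\sigma_i\sigma_j}{d_{ji}d_{kj}}\Bigr)^\alpha
\le3^\alpha A_{ik}\Bigl(\frac{\sigma_j}{\min\{d_{ji},d_{kj}\}}\Bigr)^\alpha
\le3^\alpha A_{ik}\bigl(w(j,i)+w(j,k)\bigr).
\]
Hence $XY\le\eps I+2\cdot3^\alpha\eps A$ entrywise. By the choice of $\eps$,
\[
(I-2X)(I-2Y)=I-2A+4XY\le(1+4\eps)(I-A).
\]
The matrices $X$ and $Y$ are nonnegative and nilpotent, so $P=(I-2Y)^{-1}(I-2X)^{-1}\mathbf1$ is positive. Multiplying the last display by $P$ gives $\mathbf1\le(1+4\eps)(P-AP)$.
\end{proof}

For the lower bound we need a necessary condition, which is also used in~\cite[Sec.~6]{HT}.

\begin{lemma}\label{L:star}
If $T\cup\{i\}$ is feasible and $i\notin T$, then $\sum_{j\in T}q_{ij}^{-\alpha}<1$.
\end{lemma}
\begin{proof}
With $A$ as above, $P_i>\sum_{j\in T}A_{ij}P_j\ge\sum_{j\in T}A_{ij}A_{ji}P_i$.
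\end{proof}

The third lemma relates the two terms of the influence.

\begin{lemma}\label{L:dist}
Let $\sigma_j\le\sigma_i$ and $q=q_{ij}\ge1$. Then $y=e_{ij}/\sigma_j$ satisfies
\[
\sqrt q/3\le y\le\min\bigl\{\sqrt{q\,\sigma_i/\sigma_j},\ 3\beta_i^{1/\alpha}q\bigr\}.
\]
In particular, $w(j,i)\le(1+3^\alpha)q^{-\alpha/2}$.
\end{lemma}
\begin{proof}
Let $E=\max\{d_{ij},d_{ji}\}$, so that $q=yE/\sigma_i$. From $E\le e_{ij}+l_i+l_j$ we get $q\le y(y+2)$. Hence $y\ge\sqrt{q+1}-1\ge\sqrt q/3$. The first upper bound restates $e_{ij}^2\le q\sigma_i\sigma_j$. The second is trivial if $y\le1$. If $y>1$, then $l_j\le e_{ij}$, so $l_i\le d_{ij}+l_j+d_{ji}\le3E$ and $y=q\sigma_i/E\le3q\sigma_i/l_i$.
\end{proof}

\subsection{Bounding the Influence}

We use the customary summation over annuli, in the following form. Let $0<p<\alpha$ be fixed. Suppose that a family of numbers $z_j\ge Z>0$ has at most $KR^p$ members in $[Z,R]$, for each $R\ge Z$. Splitting it into dyadic ranges gives
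\begin{equation}\label{E:dyadic}
\sum_jz_j^{-\alpha}=O(KZ^{p-\alpha}).
\end{equation}

\begin{proof}[Proof of Prop.~\ref{P:safe}]
Let $S$ be independent in $\ghi$. We show that it is light in order of non-decreasing sensitivity. Hidden constants in this proof do not depend on $\gamma$.

Fix $i\in S$. By Lemma~\ref{L:dist}, the predecessors $j$ with $q_{ij}>\gamma n^{2/\alpha}$ have total influence at most $(1+3^\alpha)\gamma^{-\alpha/2}$ on $i$. Each remaining predecessor has $q_{ij}>g(\sigma_i/\sigma_j)$. For $t\ge1$, let $S_t$ consist of those among them with $2^{t-1}\le\sigma_i/\sigma_j<2^t$.

Fix $t$, and write $x=2^{t-1}$, $\sigma=\sigma_i/x$, $\Gamma=\gamma t^c$ and $y_j=e_{ij}/\sigma_j$. The sensitivities in $S_t$ lie in $(\sigma/2,\sigma]$. By Lemma~\ref{L:sep}, the senders of $S_t$ are more than $\eta\sigma/2$ apart. If $y_j\le R$, then $s_j$ is within $(R+1)\sigma$ of $s_i$ or of $r_i$. Thus
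\begin{equation}\label{E:count}
|\{j\in S_t:y_j\le R\}|=O(R^m)\qquad\text{for } R\ge1/3.
\end{equation}
Since $q_{ij}>g(x)\ge\Gamma$, Lemma~\ref{L:dist} gives $y_j\ge\sqrt\Gamma/3$. By (\ref{E:dyadic}), $\sum_{j\in S_t}y_j^{-\alpha}=O(\Gamma^{(m-\alpha)/2})$.

For the other term of the influence, combine (\ref{E:count}) with the two upper bounds of Lemma~\ref{L:dist}. For $R\ge1$, the number of $j\in S_t$ with $q_{ij}\le R$ is both $O((xR)^{m/2})$ and $O((bR)^m)$. If $g(x)=\Gamma x^{1/\kappa}$, we use the first estimate. Since $(\alpha-m/2)/\kappa=m/2$, it gives
\[
\sum_{j\in S_t}q_{ij}^{-\alpha}=O\bigl(x^{m/2}(\Gamma x^{1/\kappa})^{m/2-\alpha}\bigr)=O(\Gamma^{m/2-\alpha}).
\]
Otherwise $g(x)=\Gamma b^{m/(\alpha-m)}$, and the second estimate gives
\[
\sum_{j\in S_t}q_{ij}^{-\alpha}=O\bigl(b^m(\Gamma b^{m/(\alpha-m)})^{m-\alpha}\bigr)=O(\Gamma^{m-\alpha}).
\]
In both cases, the influence of $S_t$ on $i$ is $O(\Gamma^{(m-\alpha)/2})=O(\gamma^{(m-\alpha)/2}t^{-2})$. Summing over $t$, the total influence on $i$ is $O(\gamma^{(m-\alpha)/2})$. This is at most $\eps$ for large $\gamma$, and Lemma~\ref{L:light} applies.
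\end{proof}

\section{Limitations of Arbitrary Conflict Graphs}\label{s:limits}

We now prove Thm.~\ref{T:lower}. All links are in $\R^m$ and have the same threshold $\beta$. We write $\mathbf e$ for the first unit vector, and note that $\alpha>m\ge1$.

A set $L$ of links \emph{forces} $t$ if every safe graph $G$ on $L$ has a light set $S$ with $\chi_f(G[S])\ge t$. This property is invariant under translation and scaling, and it implies $t\le|L|$. The set is \emph{$M$-bounded} if $|L|\le M$, all sensitivities lie in $[1,M]$, and all nodes are within distance $M$ of the origin. We use two standard facts about $\chi_f$. It is at least the number of vertices divided by the independence number, and it increases by one when a vertex adjacent to all others is added.

Both constructions below rest on the same observation. Suppose that a link $i$ is placed near a large light set, of which it can tolerate only a small part. If many members are non-adjacent to $i$, then safety forces them to have a small independence number, and they already need many colors. Otherwise $i$ is adjacent to most of the set, and we can use $i$ to extend a clique.

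\subsection{The Doubly Logarithmic Term}

\begin{lemma}\label{L:grid}
There is a constant $C_1$ such that, for each integer $t\ge1$ and each $\beta\ge2^{C_1\kappa^t}$, some $2^{C_1\kappa^t}$-bounded set of links forces $t$.
\end{lemma}
\begin{proof}
Let $H\ge2$ be a large constant power of two. Put $\tau_1=D_1=1$. For $a\ge2$, let $x_a$ be the least power of two with
\[
x_a^m\ge a^4(4mH)^{2\alpha}\tau_{a-1}^{\alpha-m},\qquad\text{and put}\qquad
\tau_a=x_a^2\tau_{a-1},\quad D_a=Hx_a\tau_{a-1}.
\]
All these numbers are powers of two, and $x_a\ge4$. For $a\ge1$,
\[
D_a\le H\tau_a\le D_{a+1}/4,\qquad D_{a+1}^2=H^2\tau_{a+1}\tau_a.
\]

The cube $[0,D_t)^m$ has \emph{level} $t$. Recursively partition each cube of level $a\ge2$ into cubes of side $D_{a-1}$, which have level $a-1$. Each cube has one link. For a cube of level $a$ with lowest corner $v$, the sender is at $v-2D_a\mathbf e$, and the receiver is $\tau_a\beta^{-1/\alpha}$ further in direction $\mathbf e$. The sensitivity of this link is $\tau_a$.

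The definition of $x_a$ gives $\log\tau_a\le\kappa\log\tau_{a-1}+O(\log a)$, so $\log\tau_t=O(\kappa^t)$. There are at most $tD_t^m$ links, with all nodes within $4mD_t$ of the origin. So for a suitable $C_1$ the instance is $2^{C_1\kappa^t}$-bounded and $\beta\ge\tau_t^\alpha$. In particular, all lengths are at most~1.

Let $Q$ be a cube of level $p\ge2$. The distance from a node of its link to a node of the link of any proper subcube lies in
\begin{equation}\label{E:griddist}
[D_p,\ 4mD_p].
\end{equation}
Indeed, the first coordinates differ by at least $2D_p-1-2D_{p-1}$, and the distance is at most $2D_p+\sqrt mD_p+2D_{p-1}$.

For each $a<p$, group the links of the level-$a$ subcubes of $Q$ by the residue of the lowest corner modulo $H\tau_a\mathbb Z^m$. Call these groups the \emph{classes} of $Q$. A class of level $a$ has exactly
\[
\nu=(D_p/(H\tau_a))^m=(x_p\tau_{p-1}/\tau_a)^m
\]
links. Fix a safe graph $G$. Below, $Q_p\subset Q_{p+1}\subset\dots\subset Q_t$ are nested cubes, indexed by level, and $i_p,\dots,i_t$ are their links.

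\begin{claim}\label{C:light}
Let $T$ be a subset of a class of $Q_p$, or let $p=1$ and $T=\{i_1\}$. Then $T\cup\{i_{p+1},\dots,i_t\}$ is light.
\end{claim}
\begin{proof}
Put $T$ first, in any order, followed by $i_{p+1},\dots,i_t$. Let $a$ be the level of $T$. Two links of $T$ are translates by $H\tau_az$ for some nonzero $z\in\mathbb Z^m$. Their cross distances are at least $H\tau_a|z|-1\ge H\tau_a|z|/2$, so the influence of one on the other is at most $2(H|z|/2)^{-\alpha}$. As $\alpha>m$, the sum over $z$ is $O(H^{-\alpha})$.

Next, let $u>p$ and let $j$ precede $i_u$. By (\ref{E:griddist}), both $q_{i_uj}$ and $e_{i_uj}/\sigma_j$ are at least $H\tau_{u-1}/\sigma_j$. Hence $w(j,i_u)\le2H^{-\alpha}\sigma_j^\alpha/\tau_{u-1}^\alpha$. Since $|T|\le(\tau_p/\tau_a)^m$, we have $\sum_{j\in T}\sigma_j^\alpha\le\tau_p^\alpha$. The sum of $\sigma_j^\alpha$ over all predecessors of $i_u$ is then at most $\tau_p^\alpha+\dots+\tau_{u-1}^\alpha\le2\tau_{u-1}^\alpha$, so their influence is at most $4H^{-\alpha}$. Both bounds are at most $\eps$ when $H$ is large in terms of $\alpha$ and $m$.
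\end{proof}

\begin{claim}\label{C:dense}
If $T$ consists of at least a $p^{-3}$ fraction of a class of $Q_p$, and no link of $T$ is adjacent to $i_p$, then $\chi_f(G[T])\ge p$.
\end{claim}
\begin{proof}
Let $a$ be the level of the class. By (\ref{E:griddist}), each $j\in T$ has $q_{i_pj}\le Z$, where $Z=(4mH)^2\tau_{p-1}/\tau_a$. An independent subset of $T$ remains independent, and hence feasible, when $i_p$ is added. By Lemma~\ref{L:star}, it has fewer than $Z^\alpha$ links. The choice of $x_p$ gives
\[
\nu/Z^\alpha=x_p^m(4mH)^{-2\alpha}(\tau_{p-1}/\tau_a)^{m-\alpha}\ge p^4.
\]
Thus $\chi_f(G[T])\ge|T|/Z^\alpha\ge p$.
\end{proof}

We choose $Q_t,Q_{t-1},\dots$ in turn. At stage $p$, call the link of a cube contained in $Q_p$ \emph{lost} if it is non-adjacent to at least one of $i_{p+1},\dots,i_t$. For each $a\le p$, take the fraction of level-$a$ cubes in $Q_p$ whose links are lost, and let $\psi_p$ be the sum of these $p$ fractions. We maintain
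\[
\psi_p\le\sum_{u=p+1}^tu^{-2}<1,
\]
which holds for $p=t$. The fraction for level $p$ is 0 or 1, so $i_p$ is not lost. By induction, $i_p,\dots,i_t$ form a clique. If $p=1$, this clique is light by Claim~\ref{C:light}, and we are done.

Let $p\ge2$. Suppose that in some class of $Q_p$, the links that are neither lost nor adjacent to $i_p$ make up at least a $p^{-3}$ fraction. Call their set $T$. By the two claims, $T\cup\{i_{p+1},\dots,i_t\}$ is light and has fractional chromatic number at least $p+(t-p)=t$, and again we are done.

Otherwise, declaring the non-neighbors of $i_p$ lost increases the fraction at each level $a<p$ by at most $p^{-3}$. All level-$(p-1)$ subcubes of $Q_p$ contain equally many cubes of each level. So the average of $\psi_{p-1}$ over the possible choices of $Q_{p-1}$ is at most $\psi_p+p^{-2}$. Some choice therefore maintains the invariant.
\end{proof}

\subsection{The Iterated Logarithmic Term}

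The next construction places scaled copies of an instance beside one long link, as in~\cite{HM} and~\cite[Sec.~6.2.2]{HT}. There, the purpose is to make the instance hard to schedule. Here, we choose the distances so that each set with one link from each copy is light.

\begin{lemma}\label{L:tower}
There is a constant $C_2\ge1$ with the following property. If $M\ge\max\{4,\beta\}$ and an $M$-bounded set $L$ forces $t$, then some $2^{M^{C_2}}$-bounded set forces $t+1$.
\end{lemma}
\begin{proof}
Let $R=8M^3/\eps$ and $k=\lceil(M+1)(4R)^\alpha\rceil$. For $a=1,\dots,k$, let $L_a$ be the image of $L$ under $v\mapsto4^a(v+R\mathbf e)$. Its sensitivities lie in $[4^a,4^aM]$. Its nodes have a positive first coordinate, and norms between $\frac124^aR$ and $\frac324^aR$. Add a link $0$ with receiver at the origin and sender at $-l\mathbf e$, where $l=2\cdot4^kR$. The resulting set is $2^{M^{O(1)}}$-bounded.

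For $j\in L_a$ we have $4^aR/2\le d_{j0}\le2\cdot4^aR$ and $l\le d_{0j}\le2l$. Also, $l\le\sigma_0\le Ml$. Therefore
\[
R/(2M^2)\le q_{0j}\le4R,\qquad e_{0j}/\sigma_j\ge R/(2M).
\]
As $\alpha>1$, the influence of all of $L_a$ on link $0$ is at most $M\cdot4M^2/R\le\eps$. So a light subset of $L_a$ remains light when link $0$ is appended to it.

For $j\in L_a$ and $i\in L_{a'}$ with $a<a'$, the cross distances are at least $4^{a'}R/8$. Hence $q_{ij}$ and $e_{ij}/\sigma_j$ are both at least $4^{a'-a}R/(8M)$, and $w(j,i)\le16M\cdot4^{a-a'}/R$. These bounds sum to less than $\eps$ over $a<a'$. So each set with one link from each copy is light.

Let $G$ be safe. Suppose first that link $0$ is adjacent to all links of some copy $L_a$. Since $G[L_a]$ is safe, $L_a$ has a light subset with fractional chromatic number at least $t$. Appending link $0$ gives $t+1$. Otherwise, form a set $T$ by taking one non-neighbor of link $0$ from each copy. Then $T$ is light. By Lemma~\ref{L:star} applied to link $0$, each independent subset of $T$ has fewer than $(4R)^\alpha$ links. Thus $\chi_f(G[T])\ge k/(4R)^\alpha\ge M+1\ge t+1$.
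\end{proof}

\begin{proof}[Proof of Thm.~\ref{T:lower}]
Apply Lemma~\ref{L:grid} with the largest $t\ge1$ such that $2^{C_1\kappa^t}\le\min\{N,\beta\}$. If there is no such $t$, then $B=O(1)$, and we take a single link of sensitivity~1 with its sender at the origin. In either case we have a $B$-bounded set that forces $\log_\kappa\log B-O(1)$. Light sets are feasible, so this proves the theorem when $B=N$.

Otherwise $B=\max\{4,\beta\}$. Put $M_0=B$ and $M_{r+1}=2^{M_r^{C_2}}$. The numbers $V_r=M_r^{2C_2}$ satisfy $V_{r+1}\le2^{V_r}$, and hence $\log^*M_r\le\log^*B+r+O(1)$. Let $r$ be the largest index with $M_r\le N$. Then $\log^*N\le\log^*M_{r+1}$, so $r\ge\log^*N-\log^*B-O(1)$. Applying Lemma~\ref{L:tower} $r$ times gives an $N$-bounded set that forces $\Phi(N,\beta)-O(1)$.
\end{proof}

\section{General Metric Spaces}\label{s:metrics}

We prove Thm.~\ref{T:metric}, beginning with the lower bound. The instance is a variant of the equidistant one in~\cite[Sec.~6.4]{HT}.

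\begin{proof}[Proof of the lower bound]
Let $\beta$ be the common threshold and $k=\lfloor\frac12\log n\rfloor$. Give all links length~1, and let all other distances be $(\beta k)^{1/\alpha}$. A set is feasible exactly when it has at most $k$ links. Equal powers show sufficiency, and the link of least power shows necessity. So a safe graph has no independent set of size $k+1$. Since $n\ge4^k\ge\binom{2k}{k}$, the Erd\H{o}s--Szekeres bound on Ramsey numbers~\cite{ES} gives a clique of size $k$, and this clique is feasible.
\end{proof}

For $k\ge2$, this instance has an empty $\glo$ and needs at least $n/k$ slots. This is why the upper bound concerns tightness and cannot give a sandwich with $\glo$.

\begin{proof}[Proof of the upper bound]
Choose $\gamma\ge1$ with $(1+3^\alpha)\gamma^{-\alpha/2}\le\eps/2$, and put
\[
F=\gamma n^{2/\alpha},\qquad W=2F/\theta^2,\qquad K=24\ln n/\eps,\qquad
u_{ij}=\min\bigl\{1,(\max\{\sigma_i,\sigma_j\}/e_{ij})^\alpha\bigr\}.
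\]
The \emph{band} of link $i$ is $\lfloor\log_W\sigma_i\rfloor$. Define a random graph by three rules.
\begin{enumerate}
\item Links in bands of different parity are adjacent.
\item Links in distinct bands of the same parity are adjacent when $q_{ij}\le F$.
\item Links in the same band are adjacent with probability $p_{ij}=\min\{1,Ku_{ij}\}$, independently.
\end{enumerate}
For a nonempty subset $T$ of a band, let $p(T)$ and $u(T)$ be the sums of $p_{ij}$ and $u_{ij}$ over its unordered pairs, and let $X_T$ be the number of edges it spans. We have $\Pr[X_T=0]\le\exp(-p(T))$ and $\mathbb E[\exp(X_T)]\le\exp(2p(T))$. So each of the two statements
\begin{equation}\label{E:random}
X_T=0\ \Longrightarrow\ p(T)<3|T|\ln n,\qquad\qquad X_T\le2p(T)+3|T|\ln n
\end{equation}
fails with probability at most $n^{-3|T|}$. Both hold for all $T$ with probability at least $1-2\sum_{k\ge1}n^{-2k}\ge1-3/n^2$. Fix such an outcome.

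\emph{Safety.} Let $S$ be independent. A pair of its links in the same band has $p_{ij}<1$. So $p_{ij}=Ku_{ij}$ and $u_{ij}<1$, which gives $w(j,i)\le u_{ij}^2+u_{ij}\le2u_{ij}$. By (\ref{E:random}), each nonempty $T\subseteq S$ within a band has a link $i$ with $\sum_{j\in T\setminus\{i\}}u_{ij}\le6\ln n/K=\eps/4$. Put this link last and recurse. This orders each band of $S$ so that each link receives influence at most $\eps/2$ from its predecessors in the band.

List the bands in increasing order. A link $j\in S$ in a lower band than $i\in S$ has $q_{ij}>F$. By Lemma~\ref{L:dist}, all such links together have influence at most $\eps/2$ on $i$. Thus $S$ is light, and hence feasible.

\emph{Tightness.} We first show that a feasible subset $T$ of a band has $u(T)=O(|T|\log n)$. Fix $j\in T$. For each other $i\in T$ with $\sigma_i\ge\sigma_j$, put $R_i=\max\{\sigma_i,e_{ij}\}$, so that $u_{ij}=(\sigma_i/R_i)^\alpha$.

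For $R>0$, the links with $R_i\le R$ can be split into two sets, one with senders within $R$ of $r_j$ and one with receivers within $R$ of $s_j$. Let $U$ be either set. All its cross distances are at most $3R$. Let $P$ be feasible powers for $U$, with sum $P(U)$. Then (\ref{E:sir}) and $\sigma_i\le R$ give $2P_i/\sigma_i^\alpha\ge P(U)/(3R)^\alpha$ for each $i\in U$. Hence $\sum_{i\in U}\sigma_i^\alpha\le2(3R)^\alpha$.

It follows that the links with $R/2<R_i\le R$ contribute at most $4\cdot6^\alpha$ to $\sum_iu_{ij}$. There are $O(\log n)$ dyadic ranges between $\sigma_j$ and $n^{1/\alpha}W\sigma_j$, and each link with larger $R_i$ contributes at most $1/n$. Summing over $j$ gives $u(T)=O(|T|\log n)$. By (\ref{E:random}), $T$ spans $O(|T|\log^2n)$ edges.

Now let $S$ be a feasible set whose bands all have the same parity. A link $i\in S$ has at most one neighbor in $S$ in the higher bands. Indeed, two such neighbors $j,k$ would have sensitivities above $W\sigma_i$, and Lemma~\ref{L:three} with $F_j=F_k=F$ would give $q_{jk}\le1-\theta+\theta^2\le1$. Thus each subset of $S$ has average degree $O(\log^2n)$, and $S$ can be colored with $O(\log^2n)$ colors. For an arbitrary feasible set, use separate colors for the two parities.
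\end{proof}

\section{Context}\label{s:context}

\subsection{Related Work}

The physical model became standard in capacity analysis through Gupta and Kumar~\cite{GK}, and its worst-case algorithmic study began with Moscibroda and Wattenhofer~\cite{MW}. Kesselheim gave constant-factor approximations for the largest feasible set under power control, first for a common threshold~\cite{K11} and then for individual ones~\cite{K12}. These yield $O(\log n)$-approximations for the weighted problem and for scheduling, by methods that do not produce a safe graph.

The closest work is that of Halld\'orsson and Tonoyan~\cite{HT}, which builds on~\cite{HT15} and on their work with \'Asgeirsson~\cite{AHT}. The sandwich framework, the adjacency rule in terms of $q_{ij}$, and the method of bounding tightness through a chain of post-neighbors all come from these papers. Their lower bounds first restrict the form of the graph by axioms. Thm.~\ref{T:lower} shows that their orders of growth in $\Delta$ persist without the axioms, and identifies the leading constants. Their linear lower bounds in $n$ do not persist, by Thms.~\ref{T:upper} and~\ref{T:metric}.

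It is a familiar observation that interference terms of order $1/n$ can be neglected. Halld\'orsson~\cite{H12} used it, with length classes separated by polynomial factors, in a graph formulation that loses $O(\log n\log\log\Delta)$. The cap on $f$ and the bands of Sec.~\ref{s:metrics} draw on this idea. The random graph in Sec.~\ref{s:metrics} follows Erd\H{o}s's classical method for obtaining locally sparse graphs without large independent sets~\cite{E59}.

\subsection{Modeling Issues}

The discussion of uniform thresholds in~\cite[Sec.~5.3]{HT} allows the common threshold to grow with the instance. Thm.~\ref{T:lower} shows that the constant in the $O(\log^*\Delta)$ bound must then depend on the threshold, since a common threshold $\beta\ge N$ already forces $\log_\kappa\log N-O(1)$. For this reason we have quoted that bound for fixed thresholds only. It is the size of the thresholds that separates the two regimes, whether or not they are equal.

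Our powers, given explicitly in Lemma~\ref{L:light}, depend on the active set. Some departure from oblivious powers is needed for good bounds in terms of $n$, because powers that are a fixed function of link length can lose a factor $\Omega(n)$ in schedule length~\cite{FKRV}. We make no claims about networks with a binding power limit.

\section{Conclusions}

With power control in $\R^m$, $\alpha>m$ and thresholds bounded away from~1, the worst-case cost of a conflict graph is $\Phi(N,\beta)$ up to an additive constant. It is attained by a pairwise rule that knows only two global quantities, the number of links and the largest threshold. Full knowledge of the instance saves at most a constant number of colors in the worst case. In general metrics, the correct order between $\log n$ and $\log^2n$ remains open.

\end{document}
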